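# Near-optimal simulator complexity of continuous-action minimax planning in finite-dimensional Lipschitz games

Claude

*Autonomous unpublished manuscript*

***Abstract*— Two adversaries take turns applying scalar continuous actions to a deterministic system. Dynamics and rewards are Lipschitz, and discounting dominates the expansion of the dynamics. For compact, finite-dimensional state spaces, we give a planner that reaches accuracy $O(\varepsilon)$ with the following numbers of simulator calls, up to logarithmic factors: $N$ for computable bounds on the minimax value, $\min\{N,K^2\}$ for an estimate of it, and $\min\{N,K^3,K^2/\varepsilon\}$ for a first action. Here $N$ measures near-optimal play, and $K$ measures the smallest certificates at the initial state and its successors. Matching lower bounds hold for all $N,K$ polynomial in $1/\varepsilon$, in sufficiently large fixed dimension. On arbitrary metric spaces, our bounds converge with an exponent more than twice that stated for Minimax Optimistic Planning for Continuous actions (MOPC), in terms of a corrected branching factor. We also show that MOPC can converge to a wrong value. Only simulator calls are counted, not arithmetic.**

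***Index Terms*— Optimal control, game theory, optimistic planning, query complexity**

## I. Introduction

Suppose a maximizer and a minimizer alternately steer a system, and a planner must approximate the discounted minimax value $v^*$ using $n$ calls to a simulator. The planner may be asked for guaranteed bounds on $v^*$, for an estimate, or for a good first action. We show that these tasks have different costs.

Bogdan, Herzal, Varma and Buşoniu [5] proposed MOPC for this problem, combining discrete minimax search [6] with single-agent continuous-action planning [7]. Their main result, Theorem 6, states that computable bounds on $v^*$ shrink at the rate

$$\tilde O\Big(\gamma^{\sqrt{\frac{2(\tau-1)\log n}{\tau^2\log\kappa}}}\Big)\ \text{ if }\kappa>1,\qquad \tilde O\big(\gamma^{c\,n^{1/4}}\big)\ \text{ if }\kappa=1. \tag{1}$$

Here $\gamma$ is the discount factor, $\kappa$ is a branching factor, and $\tau\ge2$ is recalled below. Other results give worst-case costs for continuous-state control [4], [8] and turn-based games [14], or rates for static convex–nonconcave problems [11]. For maximizing one Lipschitz function with a slope margin, the cost of certification is known instance by instance [1], [16].

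We improve on (1) in two ways. First, under the assumptions of [5], we obtain valid bounds and feedback strategies for both agents. The exponent in the first branch of (1) grows by a factor larger than $\tau$, with $\kappa$ replaced by a corrected branching factor (Theorem 6). A correction is unavoidable: MOPC may converge to a wrong value, and no planner achieves (1) uniformly for the original $\kappa$ (Proposition 11).

Second, we go beyond branching factors. For compact finite-dimensional state spaces, Theorem 9 gives the three budgets in the abstract, and Theorem 12 matches them up to logarithms in the polynomial range. In particular, suppose that *any* planner certifies accuracy $\varepsilon$ on the game at hand with $k$ calls, and remains valid under small Lipschitz changes of the reward. Then ours estimates $v^*$ within $2\varepsilon$ using $O(k^2\log^2(1/\varepsilon))$ calls. On arbitrary metric spaces this comparison holds with an extra factor polynomial in $1/\varepsilon$ (Theorem 10).

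Several ingredients are borrowed. Lipschitz envelopes go back to Piyavskii [12]. Letting each agent follow its own optimistic bound is the rule of [6] and of heuristic search value iteration [9], [10]. Our value estimator adapts the Blum–Impagliazzo argument that Boolean decision-tree depth is at most quadratic in certificate size [3]. Our action search proceeds level by level as in [2], and our lower bounds embed AND–OR trees, classical hard instances for randomized search [13]. Zhang and Sandholm [15] study certificates for extensive-form games and show that small ones can be hard to find. Our contribution is the matching upper and lower bounds for continuous actions, infinite horizon and unknown dynamics.

## II. Problem statement and preliminaries

Let $Z=[0,1]$, let $(X,d)$ be a metric space, and give $P=X\times Z$ the metric $d((x,z),(x',z'))=d(x,x')+|z-z'|$. From $x_0$, a play $\boldsymbol z\in Z^\infty$ generates pairs $p_h=(x_h,z_h)$ with $x_{h+1}=f(p_h)$. Its return is $\sum_h\gamma^h\rho(p_h)$, where $\gamma\in(0,1)$. Max chooses $z_h$ at even $h$, and Min at odd $h$.

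**Assumption 1:** The maps $f:P\to X$ and $\rho:P\to[0,1]$ are Lipschitz with constants $L_f$ and $L_\rho>0$, we have $\gamma L_f<1$, and $P$ has diameter at most $R$.

This assumption holds throughout. It is that of [5] plus boundedness, which loses no generality: replace the metric on $X$ by $\min\{d,1/L_\rho\}$ and $L_f$ by $\max\{L_f,1\}$. The next assumption is used only where stated.

**Assumption 2:** $X$ is a compact subset of $\mathbb R^{n_x}$, and its metric comes from a norm.

The planner knows $X,\gamma,L_f,L_\rho$. A call at any $p\in P$ returns $\rho(p)$ and $f(p)$. Put $L_v=L_\rho/(1-\gamma L_f)$ and $\Lambda=2L_v$. Write $d_T(p)$ for the distance from $p$ to a set $T$, with $d_\emptyset=\infty$. For an accuracy $\varepsilon\in(0,1/2)$, let $\ell=\log(1/\varepsilon)$. Implied constants may depend on $\gamma,L_f,L_\rho,R,n_x$ and the parameters $M,\lambda$ below.

Given bounded Lipschitz functions $Q=(Q_0,Q_1)$ on $P$, define

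$$V_0(x)=\max_zQ_0(x,z),\qquad V_1(x)=\min_zQ_1(x,z),\qquad A_\sigma(p)=\rho(p)+\gamma V_{\sigma+1}(f(p)).$$

Subscripts are read modulo 2, and $V,A$ inherit any decoration of $Q$. If $Q$ is $\Lambda$-Lipschitz, so are $V$ and $A$. By contraction, the Bellman equation $Q^*=A^*$ has a unique solution. It is $L_v$-Lipschitz, greedy strategies are optimal, and $v^*=V_0^*(x_0)$.

We use two standard facts.

- *Comparison.* Let $F$ be a monotone $\gamma$-contraction in the supremum norm, and let $c\ge0$. If $FQ\le Q+c$, the fixed point of $F$ is at most $Q+c/(1-\gamma)$. If $FQ\ge Q-c$, it is at least $Q-c/(1-\gamma)$. Both follow by iterating $F$.
- *Packing.* Under Assumption 2, a ball of radius $u$ in $P$ contains at most $(1+2u/u')^{n_x+1}$ points with mutual distances above $u'$, by comparing volumes.

Finally, we recall the boxes of [5]. Fix an integer $M>1/\gamma$, and let $\tau_0=\log M/\log(1/\gamma)$ and $\tau=\lceil\tau_0\rceil$. Starting from $Z^\infty$, a box with side lengths $l_h$ is cut into $M$ equal parts along the first $h$ maximizing $\gamma^hl_h$. At depth $j$, put $\delta_j=\max\{L_v,1\}\sum_h\gamma^hl_h$. The value of a box is the minimax value with all actions restricted to it. The set $\mathcal T_j^*$ consists of the depth-$j$ boxes whose values, and those of all their ancestors, lie within $\delta_j$ of $v^*$. The number $\kappa$ in (1) is the exponential growth rate of $|\mathcal T_j^*|$.

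## III. Algorithm

A *table* $E$ is a finite list of rows $(q_i,r_i,y_i)\in P\times[0,1]\times X$. A row is *true* if $r_i=\rho(q_i)$ and $y_i=f(q_i)$. Any table, true or not, defines

$$\underline Q_\sigma(p)=\max\Big\{0,\ \max_i\big[r_i+\gamma\underline V_{\sigma+1}(y_i)-\Lambda d(p,q_i)\big]\Big\},\tag{2}$$

$$\overline Q_\sigma(p)=\min\Big\{\tfrac1{1-\gamma},\ \min_i\big[r_i+\gamma\overline V_{\sigma+1}(y_i)+\Lambda d(p,q_i)\big]\Big\}.\tag{3}$$

Both right-hand sides are monotone $\gamma$-contractions. Their fixed points are $\Lambda$-Lipschitz, with values in $[0,1/(1-\gamma)]$. Adding rows raises $\underline Q$ and lowers $\overline Q$. Denote the operator in (2) by $F_E$.

The first routine grows a true table by rollouts.

> **Algorithm 1** BOUNDS
>
> Start with an empty table and repeat:
> 1. Set $L=\underline V_0(x_0)$ and $B=\overline V_0(x_0)$. Stop if $L=B$.
> 2. Let $H$ be the least integer with $\gamma^H/(1-\gamma)\le(B-L)/2$. Stop if fewer than $H$ calls remain.
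> 3. Simulate $H$ steps from $x_0$, maximizing $\overline Q_0(x_h,\cdot)$ at even $h$ and minimizing $\underline Q_1(x_h,\cdot)$ at odd $h$. Then add these rows.
>
> **Output:** $[L,B]$, the Max strategy greedy for $\underline Q$, and the Min strategy greedy for $\overline Q$.

The second routine is optimistic about *proofs*. It guesses the short table that would establish the best lower bound, and tests that guess. Let $D$ be the set of pairs it has simulated so far. A table is *compatible* if, for every row $i$ and every $q\in D$,

$$|r_i-\rho(q)|\le L_\rho d(q_i,q),\qquad d(y_i,f(q))\le L_fd(q_i,q).\tag{4}$$

> **Algorithm 2** VALUE$(x,\sigma,s)$
>
> Start with $D=\emptyset$ and repeat $s$ times:
> 1. Choose a compatible table with $s$ rows, repetitions allowed, that maximizes $\theta=\underline V_\sigma(x)$.
> 2. Simulate its pairs $q_1,\dots,q_s$ and add them to $D$.
>
> **Output:** the last $\theta$.

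Under Assumption 2 the maximum exists, since compatible tables form a nonempty compact set on which $\theta$ is continuous. The routine makes at most $s^2$ calls, and $\theta$ never increases between rounds. Step 1 is a nonconvex program, and we do not claim that it can be solved efficiently.

> **Algorithm 3** ACTION$(s,J)$
>
> Start with the two halves of $Z$. For $j=1,\dots,J$:
> 1. Give the midpoint $z$ of each current interval the score $\rho(x_0,z)+\gamma\,\mathrm{VALUE}(f(x_0,z),1,s)$.
> 2. If $j<J$, keep the $s$ best intervals (all, if there are fewer) and halve them.
>
> **Output:** the best midpoint at level $J$.

This takes at most $(s^2+1)\min\{2sJ,2^{J+1}\}$ calls.

The *combined planner* has inputs $n,\varepsilon$. It gives $n/3$ calls to each of BOUNDS, VALUE$(x_0,0,s)$ and ACTION$(s,J)$, with $J=\max\{1,\lceil\log_2(L_v/\varepsilon)\rceil\}$ and each $s$ as large as the budget permits. Its estimate $\hat v$ is the output of VALUE projected onto $[L,B]$. Its action $\hat z$ comes from BOUNDS if $B-L\le\varepsilon$, and from ACTION otherwise. Only $\hat z$ depends on $\varepsilon$.

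## IV. Near-optimality of the planner

We first identify the plays explored by BOUNDS and derive its rate. We then relate the other two routines to certificates, and combine the results.

For a play, let $G_h=\sum_{i<h}\gamma^i\rho(p_i)$. The minimax value after its first $h$ moves is $W_h=G_h+\gamma^hV_h^*(x_h)$.

**Definition 3:** A play is *$\Delta$-balanced* if $|W_h-v^*|\le\Delta$ for all $h$. Let $\mathcal T_j^\circ$ be the set of depth-$j$ boxes containing a $\delta_j$-balanced play, and put $\kappa^\circ=\limsup_j|\mathcal T_j^\circ|^{1/j}\in[1,M]$. Let $N(\varepsilon)$ be the least number such that, for all $\Delta\ge\varepsilon$ and $h\ge0$, the step-$h$ pairs of $\Delta$-balanced plays can be covered by $N(\varepsilon)$ balls of radius $\Delta\gamma^{-h}$.

When Min's actions have no effect, $W_h$ decreases to the return, so $\mathcal T_j^\circ=\mathcal T_j^*$. In general the two sets differ, and we do not claim $\kappa^\circ\le\kappa$.

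**Lemma 4:** BOUNDS always has $v^*\in[L,B]$. Its Max strategy guarantees at least $L$, and its Min strategy at most $B$. For a rollout other than the first, let $D$ be the previously simulated pairs and put

$$\Delta=8\Lambda\sum\nolimits_{h<H}\gamma^hd_D(p_h).\tag{5}$$

Then $B-L\le\Delta$ when the rollout starts, and every infinite continuation of it is $\Delta$-balanced.

*Proof:* For true rows, the brackets in (2) and (3) equal $\underline A_\sigma(q_i)-\Lambda d(p,q_i)$ and $\overline A_\sigma(q_i)+\Lambda d(p,q_i)$. Both $\underline A$ and $\overline A$ are $\Lambda$-Lipschitz with values in $[0,1/(1-\gamma)]$. Hence

$$0\le\underline A-\underline Q\le2\Lambda d_D,\qquad 0\le\overline Q-\overline A\le2\Lambda d_D.\tag{6}$$

Comparison gives $\underline Q\le Q^*\le\overline Q$. If Max is greedy for $\underline Q$, every step satisfies

$$\underline V_h(x_h)\le\underline Q_h(p_h)\le\rho(p_h)+\gamma\underline V_{h+1}(x_{h+1}).$$

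Telescoping shows that the return is at least $L$. The argument for Min is symmetric.

Along a rollout, $\overline V_h(x_h)\le\overline Q_h(p_h)$ and $\underline V_h(x_h)\ge\underline Q_h(p_h)$ at both parities. Telescoping (6) from any $h\le H$ gives

$$G_H-\tfrac\Delta4\le G_h+\gamma^h\underline V_h(x_h)\le W_h\le G_h+\gamma^h\overline V_h(x_h)\le G_H+\tfrac\Delta4+\tfrac{\gamma^H}{1-\gamma}.$$

The outer interval also contains $W_h$ for $h>H$, whatever the continuation. Its length is at most $\Delta/2+(B-L)/2$, and taking $h=0$ shows that it contains $[L,B]$. So $B-L\le\Delta$, and the length is at most $\Delta$. Since $W_0=v^*$, the claim follows. ∎

**Lemma 5:** We have $\log(1/\delta_j)=\sqrt{2j\log(1/\gamma)\log M}+O(\log(j+2))$.

*Proof:* The cuts enumerate the pairs $(h,i)$ of nonnegative integers in decreasing order of $\gamma^hM^{-i}$. Write $\max_h\gamma^hl_h=e^{-u}$ at depth $j$. Counting lattice points in a triangle gives

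$$j=\frac{u^2}{2\log(1/\gamma)\log M}+O(1+u).$$

Moreover, $e^{-u}\le\delta_j\le\max\{L_v,1\}\sum_h\min\{e^{-u},\gamma^h\}=O((1+u)e^{-u})$. Combining the two estimates proves the lemma. ∎

**Theorem 6:** Under Assumption 1, for every $\kappa'>\kappa^\circ$, BOUNDS with $n$ calls achieves

$$B-L=O\Big(\gamma^{\sqrt{2\tau_0\log n/\log\kappa'}}\Big),$$

with a constant that depends on the game and on $\kappa'$.

*Proof:* Consider the rollouts, except the first, that start with $B-L>\varepsilon$ when the budget is unlimited. They have $H=O(\ell)$ and $\varepsilon<\Delta\le8\Lambda R/(1-\gamma)$. Divide them into $O(\ell^2)$ classes, each with a common $H$ and with $\Delta\in(t,2t]$ for some $t\ge\varepsilon$.

Let $\boldsymbol z'$ precede $\boldsymbol z$ in one class, both extended by zeros. From (5) and $d(p_{h+1},p'_{h+1})\le L_fd(p_h,p'_h)+|z_{h+1}-z'_{h+1}|$,

$$t<8\Lambda\sum_{h<H}\gamma^hd(p_h,p_h')\le\frac{8\Lambda}{1-\gamma L_f}\sum_h\gamma^h|z_h-z_h'|.$$

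So the two plays lie in different boxes at the first depth $j_2$ with $8\Lambda\delta_{j_2}\le(1-\gamma L_f)t$. Let $j_1$ be the last depth with $\delta_{j_1}\ge2t$, or $0$ if there is none. By Lemma 4, all plays of the class lie in boxes of $\mathcal T^\circ_{j_1}$. The class therefore has at most $|\mathcal T^\circ_{j_1}|M^{|j_2-j_1|}$ members.

Lemma 5 gives, uniformly over classes,

$$j_1\le\frac{\ell^2}{2\log(1/\gamma)\log M}+o(\ell^2),\qquad |j_2-j_1|=o(\ell^2).$$

Since $\kappa'>\kappa^\circ$, for small $\varepsilon$ all rollouts starting with $B-L>\varepsilon$ use at most $\exp\big(\ell^2\log\kappa'/(2\log(1/\gamma)\log M)\big)$ calls in total. Set this equal to $n$ and solve for $\varepsilon$. ∎

At equal branching factors, the exponent exceeds that in the first branch of (1) by the factor $\tau\sqrt{\tau_0/(\tau-1)}>\tau$. This gain comes from Lemma 5.

Counting balanced plays can be wasteful, because bounding the value requires only one good strategy per agent. Our second measure captures this. Fix a margin $\lambda\in(0,L_\rho]$, which the combined planner need not know. For a finite nonempty $T\subset P$, let $Q^\pm=A^\pm\pm\lambda d_T$ be the solutions of the games with rewards $\rho\pm\lambda d_T$. They satisfy $Q^-\le Q^*\le Q^+$, and are $\Lambda$-Lipschitz because $L_\rho+\lambda+\gamma L_f\Lambda\le\Lambda$.

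**Definition 7:** The set $T$ is an *$\varepsilon$-certificate* at $(x,\sigma)$ if $V^+_\sigma(x)-V^-_\sigma(x)\le\varepsilon$. Let $K_0(\varepsilon)$ be the least size of one at $(x_0,0)$. Let $K(\varepsilon)$ be the supremum of the least sizes over $(x_0,0)$ and all $(f(x_0,z),1)$.

Suppose a planner's intervals are valid, on every run, for all rewards $\rho+\psi$ with $\psi$ $\lambda$-Lipschitz and $|\psi|\le\lambda R$. If it returns an interval of length $\varepsilon$ after $k\ge1$ calls, then

$$K_0(\varepsilon)\le k.\tag{7}$$

Indeed, if $T$ is the set of its calls, the rewards $\rho\pm\lambda d_T$ produce the same run, so the interval contains both values. Such a planner may know $f$ and be tailored to $\rho$. If $\rho$ is $(L_\rho-\lambda)$-Lipschitz with values in $[\lambda R,1-\lambda R]$, then (7) covers every planner that is valid under Assumption 1. Slope margins play the same role in [1], [16].

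**Lemma 8:** Under Assumptions 1 and 2, suppose $(x,\sigma)$ has an $\varepsilon$-certificate $T$ of size at most $k$. Put $\eta=\lambda/(2\Lambda)$, $\xi=\min\{R,(1-\gamma)\varepsilon/(2\Lambda)\}$ and

$$s_0(k)=k\,\big(1+\lceil\log_2(R/\xi)\rceil\big)(1+4/\eta)^{n_x+1}.$$

If $s>s_0(k)$, then VALUE$(x,\sigma,s)$ is within $2\varepsilon$ of $V^*_\sigma(x)$.

*Proof:* Call a sequence in $P$ *spread* if each term $q$ is farther than $\eta d_T(q)+\xi$ from all earlier terms. Such a sequence has at most $s_0(k)$ terms. To see this, classify terms by a nearest point of $T$ and by the least $j\ge0$ with $d_T(q)\le2^j\xi$. Each class lies in a ball of radius $2^j\xi$ and has mutual distances above $\eta2^{j-1}\xi$, so packing applies.

*Lower estimate.* Take a spread sequence that cannot be extended, and let $E$ be the true table on its terms. It has fewer than $s$ rows and is compatible in every round. Each $p$ has a term $q$ with $d(p,q)\le\eta d_T(p)+\xi$. At either parity,

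$$\begin{aligned}F_EQ^-(p)&\ge A^-(q)-\Lambda d(p,q)\ge A^-(p)-2\Lambda d(p,q)\\&\ge A^-(p)-\lambda d_T(p)-2\Lambda\xi\ge Q^-(p)-(1-\gamma)\varepsilon.\end{aligned}$$

By comparison, every round has $\theta\ge V^-_\sigma(x)-\varepsilon\ge V^*_\sigma(x)-2\varepsilon$.

*Upper estimate.* In some round, every pair of the chosen table $E$ satisfies, before it is simulated,

$$d_D(q_i)\le\eta d_T(q_i)+\xi.$$

Otherwise, one violating pair per round would form a spread sequence of length $s$. In that round, let $q\in D$ be nearest to $q_i$. By (4), at either parity $\sigma'$,

$$\begin{aligned}r_i+\gamma V^+_{\sigma'+1}(y_i)&\le A^+_{\sigma'}(q)+\Lambda d(q_i,q)\le A^+_{\sigma'}(q_i)+2\Lambda d_D(q_i)\\&\le Q^+_{\sigma'}(q_i)+(1-\gamma)\varepsilon.\end{aligned}$$

Since $Q^+$ is nonnegative and $\Lambda$-Lipschitz, $F_EQ^+\le Q^++(1-\gamma)\varepsilon$. Comparison gives $\theta\le V^+_\sigma(x)+\varepsilon\le V^*_\sigma(x)+2\varepsilon$. Later rounds cannot increase $\theta$. ∎

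We can now state the main result. Write $N,K_0,K$ for their values at $\varepsilon$, and note that $K_0\le K$.

**Theorem 9:** Under Assumptions 1 and 2, the combined planner has the following guarantees, with $C$ depending only on $\gamma,L_f,L_\rho,R,n_x,\lambda$.

(i) If $n\ge CN\ell^{n_x+4}$, then $B-L\le\varepsilon$ and both strategies are $\varepsilon$-optimal from $x_0$.

(ii) If $n\ge C\min\{N\ell^{n_x+4},\ K_0^2\ell^2\}$, then $|\hat v-v^*|\le2\varepsilon$.

(iii) If $n\ge C\min\{N\ell^{n_x+4},\ K^3\ell^4,\ K^2\ell^2/\varepsilon\}$, then $Q_0^*(x_0,\hat z)\ge v^*-5\varepsilon$.

*Proof:* (i) Rollouts starting with $B-L>\varepsilon$ have length at most some $\bar H=O(\ell)$. Apart from the first, each has $\Delta\in(t,2t]$ for one of $O(\ell)$ values $t\ge\varepsilon$. By (5), it has a step $h<\bar H$ with $d_D(p_h)>t\gamma^{-h}/(8\Lambda\bar H)$.

Fix $(t,h)$. The corresponding pairs $p_h$ have mutual distances above this threshold. By Lemma 4, they lie in $N$ balls of radius $2t\gamma^{-h}$. So there are at most $N(1+32\Lambda\bar H)^{n_x+1}$ of them. There are $O(\ell^2)$ choices of $(t,h)$, and each rollout costs $O(\ell)$ calls. This proves (i), and also the terms involving $N$ in (ii) and (iii).

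(ii) Apply Lemma 8 with $s_0(K_0)=O(K_0\ell)$. Projection onto an interval containing $v^*$ does not increase the error.

(iii) Either remaining budget allows $s>s_0(K)$ in ACTION. By Lemma 8, all scores are then within $2\varepsilon$ of $Q_0^*(x_0,\cdot)$. Fix an optimal action $z^*$ and a smallest $\varepsilon$-certificate $T$ at $(x_0,0)$.

Suppose an interval containing $z^*$ is scored at a level $j<J$, so that $\varepsilon<L_v2^{-j}$. Any midpoint $z$ scoring at least as well has $Q_0^*(x_0,z)\ge v^*-5L_v2^{-j}$. Also,

$$Q_0^*(x_0,z)+\lambda d_T(x_0,z)\le Q_0^+(x_0,z)\le v^*+\varepsilon.$$

Thus $z$ is within $6L_v2^{-j}/\lambda$ of the action of some pair in $T$. At most $K(1+12L_v/\lambda)\le s_0(K)$ midpoints qualify, so the interval is kept.

By induction, an interval containing $z^*$ is scored at level $J$, with score at least $v^*-3\varepsilon$. The returned action therefore loses at most $5\varepsilon$. ∎

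For example, if $N=O(\varepsilon^{-\alpha})$ and $K_0=O(\varepsilon^{-\beta})$ with $\alpha,\beta>0$, then

$$B-L=\tilde O(n^{-1/\alpha}),\qquad|\hat v-v^*|=\tilde O\big(n^{-1/\min\{\alpha,2\beta\}}\big).$$

One can always take $\alpha=n_x+1$, the exponent of uniform gridding. The condition on $K_0$ holds whenever each agent has an optimal strategy that keeps all pairs in a set covered by $O(\varepsilon^{-\beta})$ balls of radius $\varepsilon$. Indeed, the centers form an $O(\varepsilon)$-certificate. Neither the strategies nor the sets need be known. If $K_0$ is bounded, the error is $O(e^{-c\sqrt n})$ for some $c>0$.

The constant $C$ is exponential in $n_x$. Simulating several steps ahead removes the need for finite dimension.

**Theorem 10:** Under Assumption 1, let $m\ge1$ be an integer with $(\gamma L_f)^m\le\lambda/(12L_\rho)$. Given $\lambda$, $k$ and $\xi\in(0,1/2)$, there is a planner that makes $O(k^2\xi^{-m-1}\log(1/\xi))$ calls and estimates $v^*$ within $\varepsilon+O(\xi)$, for every $\varepsilon$ with $K_0(\varepsilon)\le k$.

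*Proof:* To *expand* a state, simulate from it all sequences of $m+1$ actions on a grid of mesh $\xi$. Expand $x_0$, and then perform $k\lceil\log_2(R/\xi)\rceil+1$ rounds.

In each round, consider all models $(\hat f,\hat\rho)$ that satisfy Assumption 1 with the given constants and agree with the calls so far, and all nonempty $S\subset P$ with $|S|\le k$. Choose them so that the value $\theta$ at $x_0$ of the game $(\hat f,\hat\rho-\lambda d_S)$ is within $\xi$ of its supremum. Expand the states in $S$. At the end, output the smallest $\theta$.

Let $T$ be an $\varepsilon$-certificate at $(x_0,0)$ of size at most $k$. The true model with $S=T$ is always available, so every $\theta\ge v^*-\varepsilon-\xi$.

For a state $y$ occurring in $T$, let $b(y)$ be its distance to the expanded states. If $b(y)$ exceeds $\xi$ plus twice the distance from $y$ to the states in $S$, the round at least halves $b(y)$. This happens at most $\lceil\log_2(R/\xi)\rceil$ times for each $y$. Fix a round in which it happens for none.

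Play an optimal Max strategy for $(\hat f,\hat\rho-\lambda d_S)$ against an optimal Min strategy for $(f,\rho+\lambda d_T)$, each agent tracking its own model. The common actions generate pairs $\hat p_h$ and $p_h$. Put

$$t_h=d_S(\hat p_h)+d_T(p_h),\qquad u_h=\max\big\{d(x_h,\hat x_h),\ |\rho(p_h)-\hat\rho(\hat p_h)|/L_\rho\big\}.$$

By the choice of round and the triangle inequality, some previously expanded state is within $2u_h+3t_h+\xi$ of $x_h$. Its trajectory under the rounded actions $z_h,\dots,z_{h+m}$ is the same in both models. Comparing both trajectories with it gives

$$u_{h+m}\le L_f^m(5u_h+6t_h)+O(\xi).$$

Also $u_h=O(\xi)$ for $h<m$, since $x_0$ was expanded. Summing with discounts and using $(\gamma L_f)^m\le\lambda/(12L_\rho)\le1/12$ yields

$$L_\rho\sum\nolimits_h\gamma^hu_h\le\lambda\sum\nolimits_h\gamma^ht_h+O(\xi).$$

Consequently,

$$\theta\le\sum_h\gamma^h(\hat\rho-\lambda d_S)(\hat p_h)\le\sum_h\gamma^h(\rho+\lambda d_T)(p_h)+O(\xi)\le v^*+\varepsilon+O(\xi).\qquad∎$$

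Taking $\log(1/\xi)=(\log n)^{2/3}$ allows $k=n^{1/2-o(1)}$. So if any planner covered by (7) has rate $e^{-c\sqrt{\log n}}$ on a game, this estimator has rate $e^{-(c/\sqrt2-o(1))\sqrt{\log n}}$ on it.

## V. Application to games with a terminal payoff

We now use one class of games to show that MOPC needs correcting and that Theorem 9 is tight.

Let $g:Z^m\to\mathbb R$ have magnitude and maximum-norm Lipschitz constant at most $10m$, and put $\mu=1/(40m)$. The states are the action histories of length below $m$, together with two states between which play alternates from step $m$ on. Embed them in $\mathbb R^{2m+1}$ with the maximum norm, using $m+2$ indicator coordinates for the stage, followed by the history padded with zeros. Different stages are then at distance 1.

The reward is $1/2$ before step $m-1$, is $1/2+\mu g$ at that step, and is $1/2-(-1)^h\mu z_h$ afterwards. Up to a constant, the return is

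$$\mu\gamma^{m-1}g(z_0,\dots,z_{m-1})-\mu\sum\nolimits_{h\ge m}(-\gamma)^hz_h.\tag{8}$$

Assumptions 1 and 2 hold with $L_f=L_\rho=1$ and $R=2$. In fact $\rho$ is $1/2$-Lipschitz with values in $[1/4,3/4]$. From step $m$ on, action 0 is optimal for both agents.

Recall how MOPC operates [5]. Each leaf at depth $j$ has an upper bound on the returns in its box, exceeding its truncated center value by at most $\delta_j$. An inner node takes the maximum or minimum of its children's bounds, according to the owner of the cut coordinate. The path to the next expanded leaf follows the largest upper bound at max nodes, so upper bounds never decrease along it. A deepest expanded box is returned. Theorem 4 of [5] asserts that its center value is within $\delta_j$ of $v^*$.

**Proposition 11:** For every $\gamma$ and $M>1/\gamma$, there is a game satisfying Assumptions 1 and 2 on which the center values returned by MOPC have lower limit strictly above $v^*$. On this game, $\mathcal T_j^*$ is empty for all large $j$.

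*Proof:* Take $m=2$, $a=1/(2M)$, $c=\mu\gamma a$, and

$$g(u,w)=(u-a)(2w-1)+w(1-w).$$

By concavity in $w$, $\min_wg(u,w)=-|u-a|$, so the minimax value of $g$ is zero.

MOPC cuts $u$ first and $w$ second. Each resulting $w$-interval lies in $[0,1-1/M]$ or in $[1/M,1]$. Checking endpoints shows that $g(0,w)\ge a$ on the first set and $g(1/M,w)\ge a$ on the second. So in each depth-2 box with $u\in[0,1/M]$, Max has a fixed sequence of actions guaranteeing $v^*+c$, namely that choice of $u$ followed by zeros.

At every later max cut, some child retains this sequence. At every min cut, all children do. By induction from the leaves, the root's upper bound is always at least $v^*+c$, and so is that of every selected leaf. A box returned at depth $j$ thus has center value at least $v^*+c-\delta_j$. Its depth tends to infinity with the budget, which proves the first claim.

These depth-2 boxes have value at least $v^*+c$, while the depth-1 boxes with $u\ge1/M$ have value at most $v^*-c$. Hence $\mathcal T_j^*$ is empty once $j\ge2$ and $\delta_j<c$. ∎

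The step that fails in [5, Lemma 3] is the identity equating a box's value with the maximum or minimum of its children's values. Refining $u$ after cutting $w$ lets Max react to a move that has not yet been made.

Changing the algorithm alone cannot rescue (1). Take $m=3$ and add a 1-Lipschitz term $g'(z_2)\in[0,1]$ to the payoff above. This shifts $v^*$ and all box values up to depth 2 equally, so $|\mathcal T_j^*|$ is bounded uniformly in $j$ and $g'$. That is the hypothesis behind the second branch of (1). Yet $n$ calls cannot reliably distinguish $g'=0$ from a tent hidden in one of $10n$ equal intervals. The worst-case error of any planner on this family is therefore $\Omega(1/n)$.

**Theorem 12:** Fix $\gamma$ and an integer $r\ge1$. There are constants $n_x,\lambda,c,C>0$ such that the following holds for all sufficiently small $\varepsilon$ and all $1\le k,\nu\le\varepsilon^{-r}$. Consider the games satisfying Assumptions 1 and 2 with $L_f=L_\rho=1$, $R=2$, $K(\varepsilon)\le Ck$ and $N(\varepsilon)\le C\nu$. Even if $f$ is known, a randomized planner that succeeds with probability $2/3$ on each of these games needs a budget of at least:

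(i) $c\nu$ to return an interval of length at most $\varepsilon$, if its intervals are always valid under Assumption 1;

(ii) $c\min\{\nu,k^2\}$ to estimate $v^*$ within $2\varepsilon$;

(iii) $c\min\{\nu,k^3,k^2/\varepsilon\}$ to return a $5\varepsilon$-optimal first action.

*Proof:* *Construction.* Let $m=4r+5$ and $\lambda=\mu\gamma^{m-1}(1-\gamma)$, and define $a$ by $\mu\gamma^{m-1}a=6\varepsilon$. Each step has a set $C_h\subset Z$ of *legal* moves, containing 0 and with spacing at least $2a$.

- At step 0, Max selects one of $n_1\le1/(2a)$ blocks.
- At step 1, $C_1=\{0,1\}$.
- At steps $3,5,\dots,2r+3$, Min selects one of $n_2$ rows.
- At steps $2r+4,2r+6,\dots,4r+4$, Max selects one of $n_3$ columns.
- At all other steps, $C_h=\{0\}$.

For small $\varepsilon$, the numbers $n_2,n_3$ can match any targets up to $\varepsilon^{-r}$ within a factor $2^{r+1}$.

A legal sequence $\boldsymbol c$ has outcome $\Gamma(\boldsymbol c)=1$ if $c_1=0$. Otherwise its outcome is a hidden bit indexed by block, row and column. A block is *good* if each of its rows contains a 1. This finite game has value 1 exactly when some block is good.

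For general actions, let $c_h$ be a legal move nearest to $z_h$, put $e_h=|z_h-c_h|$, and use in (8) the payoff

$$g=-2\sum_{h<m}(-1)^he_h+\Gamma(\boldsymbol c)\big(a-\max_{h<m}e_h\big)_+-(1-2z_1)_+\sum_{\substack{2\le h<m\\h\text{ even}}}z_h.\tag{9}$$

The middle term consists of 1-Lipschitz bumps on disjoint open cubes. So $g$ meets the required bounds, and each call reveals at most one bit.

After any prefix, the minimax value of $g$ is (9) with the sums and maximum restricted to the prefix, and $\Gamma$ replaced by the value of the remaining finite game. This follows by backward induction. An optimal legal move preserves the expression, taking the move 0 when $c_1=0$. Any move worsens the expression for the mover by at least $e_h$, since it incurs a penalty $2e_h$ and gains at most $e_h$ from the bump. In particular, $v^*$ is $6\varepsilon$ higher when a good block exists than when none does.

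*The size of $N$.* On a $\Delta$-balanced play, consecutive values $W_h$ differ by at most $2\Delta$. Hence $e_h=O(\Delta)$ for $h<m$, and $z_h=O(\Delta\gamma^{-h})$ afterwards. Packing gives $N=O(n_1n_2n_3)$.

*The size of $K$.* Suppose a good block exists or $n_1=1$. Start at $x_0$ or at any successor; in the latter case, keep $z_0$ fixed in all the plays below. Let each agent round its opponent's moves and reply as follows.

- Max plays optimally in the finite game, using zeros if $c_1=0$. This produces at most $2n_2$ rounded plays.
- If the finite value is 1, Min always plays 0, and rounds all of Max's moves after step 0 to 0. This produces at most $n_1$ plays.
- If the finite value is 0, Min plays $z_1=1$ and selects a row of zeros. This produces at most $n_3$ plays.

Let $T$ contain the pairs on these plays, at most $m+2$ per play. Against each strategy, by (8) and (9), an opposing move at distance $t$ from its rounding costs the opponent at least $\mu\gamma^{\max\{h,m-1\}}t$ relative to the value, and these costs add. By the choice of $\lambda$, the move contributes no more than that to $\lambda\sum_i\gamma^id_T(p_i)$.

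Thus $V^+=V^-$ at the starting position, and $K=O(n_1+n_2+n_3)$. If $n_1=n_2=1$ and the block is good, the last case never occurs and $K=O(1)$.

*Part (i).* Take $n_1=n_2=1$ and $n_3=\Theta(\nu)$, with a single 1 placed uniformly. Until that bit is found, the all-zero instance remains possible, so a valid interval has length at least $6\varepsilon$. It is found within $n$ calls with probability at most $n/n_3$.

*Parts (ii) and (iii).* Take $n_2=n_3=s=\Theta(\min\{k,\sqrt\nu\})$. In the *reference* instance, each block has one uniformly chosen empty row, and every other row has a single uniformly placed 1. All these choices are independent. The *planted* instance additionally sets to 1 a uniformly chosen entry among the $n_1s$ entries of the empty rows. It has exactly one good block.

Fix the planner's random seed and run it on the reference instance, ignoring repeated queries. Let $Y$ count its queries in empty rows. We claim that $\mathbb EY\le16n/s$.

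Call a query *early* if its row has had fewer than $s/2$ previous queries, and call a row *solved* once its 1 is found. An early query solves its row with conditional probability at most $2/s$. At most $2n/s$ rows receive a query that is not early. So the expected number of solved rows is at most $4n/s$. The expected number of blocks with more than $s/2$ solved rows is then at most $8n/s^2$, and these blocks contribute at most $8n/s$ to $\mathbb EY$.

Next, suppose the unsolved rows $i$ of a block have received $b_i$ queries. The conditional probability that row $i$ is empty is proportional to $\prod_{i'\ne i}(1-b_{i'}/s)$, with the product over unsolved rows. If $b_i<s/2$, this weight is at most twice that of any other unsolved row. So while at least $s/2$ rows are unsolved, an early query falls in the empty row with probability at most $4/s$. At least half the queries in any row are early, so the remaining blocks also contribute at most $8n/s$. This proves the claim.

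The reference and planted runs therefore differ with probability at most

$$\frac{\mathbb EY}{n_1s}\le\frac{16n}{n_1s^2}.$$

For (ii), take $n_1=1$. The two values differ by $6\varepsilon$, so the average success probability is at most $1/2+8n/s^2$. This forces $n=\Omega(s^2)$.

For (iii), take $n_1=\max\{2,\lfloor\min\{k,1/(2a),\nu/s^2\}\rfloor\}$. On the planted instance, a $5\varepsilon$-optimal action must be at distance less than $a$ from the legal move selecting the good block. That block is uniform and independent of the reference run. The success probability is therefore at most $1/2+16n/(n_1s^2)$. This forces $n=\Omega(n_1s^2)$, and $n_1s^2=\Theta(\min\{\nu,k^3,k^2/\varepsilon\})$. ∎

## VI. Conclusions and future work

For Lipschitz games with $\gamma L_f<1$ and compact finite-dimensional states, we bounded the simulator cost of certifying the value, estimating it, and choosing an action. In terms of $N$ and $K$, all three bounds are optimal up to logarithms in the polynomial range, once the fixed dimension is large enough. On general metric spaces, we corrected and sharpened the convergence guarantee of MOPC, but did not prove that the new exponent is optimal. It remains open whether the search over compatible tables can be made computationally efficient, and whether the margin $\lambda$ can be removed.
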